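# Prime Field Theories: Independent Neurons, Partition Function Zeros, and $\phi^4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network field theory can acquire interactions from the finite number of its neurons or from statistical dependence among them. We prove that the first mechanism alone cannot produce the basic interacting scalar fields. These fields are *prime*: if one of them is the sum of two independent random fields, then a summand is deterministic. We show this in infinite volume for three classes. They are the translation-invariant, clustering $P(\phi)_1$ and $P(\phi)_2$ Gibbs states that obey the standard exponential bounds, for any polynomial of degree at least four and any coupling; $\phi^4_3$ throughout the phase of bounded susceptibility; and the critical planar Ising magnetization field. Nothing is assumed about the summands except independence. It follows that no sum of $N\ge2$ i.i.d. neurons, of any architecture, realizes one of these theories, and no sequence of such sums converges to one. The proof is non-perturbative. Cluster decomposition forces the complex zeros of the two summands' partition functions to cross, and the short-distance structure of the theory forbids such a crossing.

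## 1 Introduction

A wide neural network adds up many random functions. If they are independent, the central limit theorem makes the sum a free field, so interactions require a failure of that theorem. Demirtas, Halverson, Maiti, Schwartz and Stoner [1] organized neural network field theory (NN-FT) around two such failures, finite width $N$ and independence breaking. They used the second to engineer $\phi^4$ theory, and left two questions open:

- Can a well-chosen architecture produce such a theory from $1/N$ corrections instead?
- If not, why is independence breaking unavoidable?

Their argument against finite $N$ is heuristic and concerns expressivity: a fixed finite architecture should miss some field configurations. It does not apply to neurons that can themselves express every configuration. We show that independence is an obstruction however expressive the neurons are.

### 1.1 Independent Neurons and Prime Fields

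Let $\mathcal D$ be the space of real, smooth, compactly supported functions on $\mathbb R^d$, and $\mathcal D_+$ its non-negative elements. A *field* is a linear map $f\mapsto\phi(f)$ from $\mathcal D$ to real random variables. It is *deterministic* if every $\phi(f)$ is almost surely constant. Equality and convergence in law refer to finite-dimensional distributions.

As in [1, 2], a network is a sum of neurons,
$$\phi=h_1+\dots+h_N ,$$
with output weights and normalization absorbed into the $h_i$. We allow a neuron to be any field. It may be distribution-valued, have infinitely many parameters, or be a deep network of its own.

**Definition.** A field $\phi$ is *prime* if, whenever $\phi=X+Y$ in law with $X$ and $Y$ independent fields, $X$ or $Y$ is deterministic.

*Example: Fields That Are Not Prime*

A free field of covariance $C$ is the sum of $N$ independent free fields of covariance $C/N$. The sum of two independent $\phi^4_2$ fields is non-Gaussian and satisfies the Osterwalder–Schrader axioms. So primality cannot follow from those axioms and non-Gaussianity alone.

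**Theorem 1.** *The following fields are prime.*

- *(a) Every translation-invariant, clustering, regular state of a polynomial action of degree at least four, as defined in Section 4.1. This covers $P(\phi)_1$ and $P(\phi)_2$ at any coupling.*
- *(b) The $\phi^4_3$ field on $\mathbb R^3$, for every coupling $\lambda>0$ and every mass at which the susceptibility is bounded uniformly in the cutoffs, as defined in Section 4.2.*
- *(c) The magnetization field of the critical Ising model on $\mathbb R^2$.*

**Theorem 2.** *Let $\phi$ be one of these fields.*

- *(i) If $\phi$ is in law a finite or convergent countable sum of independent neurons, then all but one of them are deterministic.*
- *(ii) Suppose networks $\sum_{i\le N_k}h_{k,i}$, each with independent neurons, converge in law to $\phi$. Then there are indices $i_k$ such that, for every $f\in\mathcal D$, the sum $\sum_{i\ne i_k}h_{k,i}(f)$ minus its median tends to zero in probability.*
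- *(iii) There are $f_1,\dots,f_m\in\mathcal D$ and $\epsilon>0$ with the following property. For every sum $\psi$ of $N\ge2$ i.i.d. neurons, the laws of $(\psi(f_l))_{l\le m}$ and $(\phi(f_l))_{l\le m}$ are at Prokhorov distance at least $\epsilon$.*

In other words, independent neurons reproduce these theories only when one neuron is already the whole field.

### 1.2 Known Obstructions and Related Work

**Constructions.** Every law on tempered distributions has some network representation [3]. That result does not supply a sum of independent neurons. Frank [4] has given a constructive NN-FT realization of $\phi^4_2$ in finite volume.

**Finite width.** Harvey [5] and Ferko and Mutchler [6] obtain obstructions from reflection positivity and clustering, for ensembles of finite pointwise variance and for other classes of finite networks. These restrict the form of the neurons, and they apply to the free field as well.

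The closest work is by Jejjala and Robinson [7], on finite lattices. They show that every invertible square linear readout of lattice $\phi^4$ theory has dependent amplitudes. For general i.i.d. neurons they bound the width by $2\kappa_2^2/|\kappa_4|$, where $\kappa_r$ are cumulants of the magnetization. This is about $30$ in their simulations, and it diverges at weak coupling. For the continuum theories treated here, Theorem 2 excludes every width above one, and it allows non-identical neurons.

**Decomposition of laws.** The study of independent summands through zeros of characteristic functions is classical [8]. Hegerfeldt [9] introduced prime fields in Wightman theory, where each summand must be a quantum field. Our summands need not be reflection positive or translation invariant. Scott and Sokal [10] proved irreducibility of the polynomial partition function of a hard-core gas on a connected graph.

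**Borrowed ideas.** Rapidly oscillating shifts are used to change renormalization constants in support theorems for singular SPDEs [11]. The instability of multiple real zeros under heat flow is familiar from work on the de Bruijn–Newman constant [12]. Appendix A follows the skeleton method of [13], and Appendix B uses the Gaussian averaging argument of [14].

### 1.3 Summary of Results and Paper Organization

- **A Criterion for Primality.** Section 2 reduces primality to two local conditions on the zeros of the partition function, and deduces Theorem 2.
- **Wick Squares and Double Poles.** Section 3 expresses both conditions through the expectation of $:\!\phi^2\!:$ in a complex source, and proves Theorem 1(c).
- **Local Actions.** Section 4 proves Theorem 1(a) with oscillating sources, and Theorem 1(b) with the Lee–Yang theorem.

## 2 Independent Summands and Partition Function Zeros

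Independence makes the partition function factorize, so its zeros are shared out among the summands. This section has three parts:

- **Factorization.** Every non-deterministic summand receives some zeros.
- **The Criterion.** Under two local conditions, only one summand can receive any.
- **Networks.** Primality constrains limits of networks as well as exact realizations.

### 2.1 Review: Factorization of Generating Functions

Write $Z[J]=\mathbb E\,e^{\phi(J)}$ and $F[J]=Z[iJ]$. Let $\tau_a$ denote translation by $a$, and let $K$ always denote an open ball. We use two assumptions.

**(A1) Invariance and clustering.** The law of $\phi$ is translation invariant. Along some fixed sequence $a\to\infty$, we have $F[f+\tau_ag]\to F[f]F[g]$ for all $f,g\in\mathcal D$.

**(A2) Growth.** For $f\in\mathcal D$ supported in $K$, we have $Z[f]\le\exp\big(c_K(1+\|f\|_2^2)\big)$. For $f\in\mathcal D_+$, we have $\log Z[tf]=o(t^2)$ as $t\to\pm\infty$.

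By homogeneity, (A2) gives $\mathbb E\,\phi(f)^2\le c_K'\|f\|_2^2$. So $\phi$ extends to *sources*, meaning compactly supported complex $L^2$ functions, and the first bound extends to real sources by Fatou's lemma. Since $|F[J]|\le Z[-\operatorname{Im}J]$, the function $F$ is locally bounded and holomorphic on each $L^2(K;\mathbb C)$. Its gradient is the locally square-integrable function defined by $\partial_uF=\int u\,\nabla F$. We write $\alpha(u)=\int\alpha u$.

The limit in (A1) extends to real sources by continuity. Cauchy–Schwarz bounds $F[J+\tau_aJ']$ uniformly in $a$. Vitali's theorem then gives
$$F[J+\tau_aJ']\to F[J]\,F[J'] \tag{1}$$
locally uniformly on finite-dimensional spaces of complex sources.

**Lemma 3.** *Assume (A2), and let $\phi=X+Y$ in law with $X,Y$ independent. Move the mean of $Y$ into $X$. Then both summands satisfy (A2), and $F=F_XF_Y$. If $X$ is not deterministic, then $s\mapsto F_X[sf]$ has a complex zero for some $f\in\mathcal D_+$. The same holds for $Y$.*

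*Proof.* Independence gives $Z=Z_XZ_Y$ on $\mathcal D$, so both factors are finite and the means exist. With $Y$ centered, Jensen's inequality gives $Z_Y\ge1$ and $Z_X[f]\ge e^{\mathbb E\phi(f)}\ge1/Z[-f]$. Hence $Z_X[f]\le Z[f]$ and $Z_Y[f]\le Z[f]Z[-f]$, which gives (A2).

Since $\mathcal D_+$ spans $\mathcal D$, some $X(f)$ with $f\in\mathcal D_+$ is non-constant. If $F_X[sf]$ had no zero, it would equal $e^{u(s)}$ with $u$ entire and $\operatorname{Re}u\le o(|s|^2)$. By the Borel–Carathéodory theorem $u$ would be affine, and $X(f)$ would be constant. ∎

### 2.2 A Criterion for Primality

Call $\phi$ a *Lee–Yang field* if $\phi$ and $-\phi$ have the same law and, for real $J$ and $f\in\mathcal D_+$, the function $s\mapsto F[J+sf]$ has only real zeros or vanishes identically.

The criterion has two versions. In the general version every source is *admissible*. In the real version $\phi$ is a Lee–Yang field and only real sources are admissible. The following conditions concern all balls $K$ and all admissible $J_0\in L^2(K;\mathbb C)$. The functions $G,G_1,G_2$ are holomorphic near $J_0$ and vanish at $J_0$.

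**(T1)** There is no local factorization $F=G^M$ with $M\ge2$ and $\nabla G[J_0]\ne0$.

**(T2)** If locally $F=G_1G_2$, and the gradients $\nabla G_1[J_0]$ and $\nabla G_2[J_0]$ are linearly independent, then their pointwise product vanishes almost everywhere in $K$.

**Proposition 4.** *In either version, (A1), (A2), (T1) and (T2) imply that $\phi$ is prime.*

*Proof.* Suppose $\phi=X+Y$ with neither summand deterministic. Call a zero of $F$ *simple* if $\nabla F\ne0$ there. Exactly one of $F_X,F_Y$ vanishes at a simple zero, and we say that this summand *owns* it.

Along a continuous path of simple zeros, the sets where $F_X$ and $F_Y$ vanish are closed and disjoint. The owner is therefore constant along the path. In particular, all translates of a simple zero have the same owner.

**Step 1: each summand owns an admissible simple zero.** Consider pairs $(J,f)$ with $J$ admissible, $f\in\mathcal D_+$, $F_X[J]=0$, and $s\mapsto F[J+sf]$ not identically zero. Lemma 3 provides such a pair. Choose one that minimizes the order $M$ of the zero of $F[J+sf]$ at $s=0$, and a ball $K$ containing both supports.

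For $J'$ near $J$ in $L^2(K;\mathbb C)$, Rouché's theorem gives exactly $M$ zeros of $F[J'+sf]$ in a small disc. At least one of them, $s'$, is a zero of $F_X[J'+sf]$. If $J'$ is admissible, then $(J'+s'f,f)$ is again a pair of the above kind. By minimality all $M$ zeros coincide.

The power sums $p_m(J')$ of these zeros are holomorphic in $J'$. They satisfy $p_m=M(p_1/M)^m$ for admissible $J'$, hence for all $J'$ near $J$. With $\sigma=p_1/M$, we obtain
$$F[J'+sf]=U(J',s)\,(s-\sigma(J'))^M,$$
where $U$ is holomorphic and non-zero, and $\partial_f\sigma=-1$. Setting $s=0$ gives $F=G^M$ with $G=-\sigma U^{1/M}$. Condition (T1) forces $M=1$.

We thus have an admissible zero $J_1$ owned by $X$, and $f_1\in\mathcal D_+$ with $\partial_{f_1}F[J_1]\ne0$. Likewise we have $(J_2,f_2)$ for $Y$.

**Step 2: the two zero sets cross.** Put
$$H(s,t)=F[J_1+sf_1+\tau_a(J_2+tf_2)]=H_X(s,t)\,H_Y(s,t).$$
Choose $r$ so that neither $F[J_1+sf_1]$ nor $F[J_2+sf_2]$ vanishes for $0<|s|\le r$.

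The complement of the zero set of a non-zero entire function is path connected. So the complex span of $J_2,f_2$ contains a compact path-connected set $\Gamma$ on which $F\ne0$, and which contains both $0$ and the circle $\{J_2+tf_2:|t|=r\}$.

Take $a$ large. By (1) and Rouché's theorem, for every $\gamma\in\Gamma$ the function $F[J_1+sf_1+\tau_a\gamma]$ has exactly one zero in $|s|\le r$, and it lies in $|s|<r/4$. This zero is simple and depends continuously on $\gamma$. At $\gamma=0$ it is owned by $X$, so it is always owned by $X$.

Thus for $|t|=r$, the function $H_X(\cdot,t)$ has one zero in the closed disc and $H_Y(\cdot,t)$ has none. The same argument applies to the other variable, starting from $\tau_aJ_2$, which is owned by $Y$. For $|s|=r$, the function $H_Y(s,\cdot)$ has one zero and $H_X(s,\cdot)$ has none.

By the argument principle, $H_X(\cdot,t)$ now has exactly one zero $s=\xi(t)$ for every $|t|\le r$. The function $\xi$ is holomorphic, and $|\xi|\le r/4$ by the maximum principle. Similarly the zeros of $H_Y$ form a graph $t=\zeta(s)$ with $|\zeta|\le r/4$.

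Cauchy's estimate gives $|\xi'|,|\zeta'|\le1/3$ on the disc of radius $r/4$. Hence $\xi\circ\zeta$ is a contraction of that disc, and the two graphs meet exactly once, transversally. Let $J_*$ be the corresponding source. Both $F_X$ and $F_Y$ vanish there, and
$$\alpha=\nabla F_X[J_*],\qquad\beta=\nabla F_Y[J_*]$$
are linearly independent. Call a source with these properties a *crossing*.

The source $J_*$ is admissible. Indeed, the intersection is the only point of the bidisc where $H$ and its gradient both vanish. In the real version $H$ is real for real arguments, so this point equals its complex conjugate.

**Step 3: translates of $J_*$ are crossings.** Work in any sufficiently large ball. Near $J_*$, the functions $F_X,F_Y$ are part of a holomorphic coordinate system. So the simple zeros owned by $X$ are locally dense in $\{F_X=0\}$.

Their translates are owned by $X$. Hence $F_X[\tau_bJ]$ vanishes on $\{F_X=0\}$ near $J_*$, and $F_X[\tau_bJ]=U_X(J)F_X[J]$ with $U_X$ holomorphic. The same holds for $Y$. Invariance of $F$ gives $U_XU_Y=1$. Therefore $\tau_bJ_*$ is a crossing, and its gradients are non-zero multiples of $\tau_b\alpha$ and $\tau_b\beta$.

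**Step 4: the contradiction.** Fix $b\in\mathbb R^d$ and a large ball $K$. Consider the admissible crossings in $L^2(K;\mathbb C)$ whose gradients $\alpha_J,\beta_J$ are independent on $K$.

In the general version these form a complex manifold, by the implicit function theorem. Locally that manifold is the set $\{F=0,\ \nabla F=0\}$. In the real version it is therefore invariant under conjugation near a real point, and its real points form a real-analytic manifold. In both cases let $\mathcal M$ be the connected component containing $J_*$. By Step 3 it contains the path $\tau_{tb}J_*$, $0\le t\le1$, once $K$ is large.

By (T2), $\alpha_J\beta_J=0$ almost everywhere in $K$, for every $J\in\mathcal M$. Let $E=\{x\in K:\alpha(x)\ne0\}$. Along an analytic curve in $\mathcal M$ through $J_*$, suppose that $1_E\beta_J$ had a first non-zero Taylor coefficient $\beta^{(m)}$. Then the $m$-th coefficient of $1_E\alpha_J\beta_J$ would be $\alpha\beta^{(m)}\ne0$, which is impossible.

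So $1_E\beta_J$ vanishes near $J_*$, and then on all of $\mathcal M$ by the identity theorem. Evaluating at $\tau_bJ_*$ and letting $K$ grow gives
$$\alpha(x)\,\beta(x-b)=0\quad\text{for almost every }x .$$
This holds for every $b$. Integrating the absolute value over $x$ and $b$ gives $\big(\int|\alpha|\big)\big(\int|\beta|\big)=0$, a contradiction. ∎

### 2.3 Networks and Their Limits

*Proof of Theorem 2.* We use only that $\phi$ is prime, is not deterministic, and satisfies (A2).

For (i), suppose two neurons are non-deterministic. Then one of them and the sum of all the other neurons contradict primality.

For (ii), fix $f$ with $0<|F[f]|<1$. Let $\mathcal D_0\subset\mathcal D$ be a subspace with a countable basis that contains $f$. Choose it so that each element of $\mathcal D$ is an $L^2$ limit of elements of $\mathcal D_0$ supported in a common ball.

Split each network into two groups of neurons, $X_k+Y_k$. When a sum of two independent variables is tight, each is tight after subtracting its median. Subtract these medians from $X_k$ on the basis, extend linearly, and add them to $Y_k$. Along a subsequence we obtain independent limits $X,Y$ on $\mathcal D_0$ with $X+Y=\phi$ in law. The bounds of Lemma 3 extend them to $\mathcal D$, so one of them is deterministic.

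Give the $i$-th neuron the weight $w_{k,i}=-\log|\mathbb E\,e^{ih_{k,i}(f)}|\ge0$. The total weight tends to $w=-\log|F[f]|\in(0,\infty)$. Let $i_k$ be the index of a heaviest neuron. We claim that $w_{k,i_k}\to w$.

Otherwise pass to a subsequence on which $w_{k,i_k}\le w-\eta$ for some $\eta>0$. If this neuron weighs at least $w/3$, let it form $X_k$ alone. If not, add neurons to $X_k$ until their weight first exceeds $w/3$. In both cases the weights of the two groups stay bounded away from zero. Neither limit is then deterministic, a contradiction.

Now take $X_k=h_{k,i_k}$. Every subsequential limit has $X$ non-deterministic, so $Y$ is deterministic. Any given test function can be included in $\mathcal D_0$, and (ii) follows.

If (iii) failed, a diagonal sequence of i.i.d. networks with $N_k\ge2$ would converge to $\phi$ on $\mathcal D_0$. Each neuron would carry at most half the total weight, contradicting the claim. ∎

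## 3 Wick Squares and Double Poles

It remains to check (T1) and (T2) in the models. Both can be read off from one observable:

- **Double Poles.** The expectation of $:\!\phi^2\!:$ in a source has a double pole whose coefficient measures the overlap of the gradients.
- **The Ising Field.** Its Wick square vanishes, so there is no such pole.

### 3.1 The Double Pole Formula

Let $\rho$ be bounded, with compact support in $K$. A *Wick square with profile $\rho$* is an $L^{3/2}$ limit $Q$, as $\delta\to0$, of random variables
$$Q_\delta=\int\phi(e)^2\,d\nu_\delta(e)-c_\delta .$$
Here $c_\delta$ is a constant, and $\nu_\delta$ is a finite measure on a bounded subset of $L^2(K;\mathbb R)$. We require that
$$\int\alpha(e)\beta(e)\,d\nu_\delta(e)\to\int\rho\,\alpha\beta\qquad\text{for all }\alpha,\beta\in L^2(K;\mathbb C).$$

We use two choices. The first is the mollified square $\int\rho(x)\,\phi(\eta_\delta(\cdot-x))^2dx$. The second has $\rho=1_D$ for a dyadic cube $D$ of side at most one. It is the block sum
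$$B_\delta=\sum_{\square\subset D}\phi(e_\square)^2,\qquad e_\square=\delta^{-d/2}1_\square ,$$
over dyadic subcubes of side $\delta$.

Define $R_Q[J]=\mathbb E[Qe^{i\phi(J)}]/F[J]$, and let $[s^{-2}]$ denote the Laurent coefficient at $s=0$.

**Lemma 5.** *Suppose $F=G_1\cdots G_M$ near $J_0$, with $G_i[J_0]=0$ and $\partial_fG_i[J_0]\ne0$. Put $\alpha_i=\nabla G_i[J_0]/\partial_fG_i[J_0]$. Then*
$$[s^{-2}]\,R_Q[J_0+sf]=-\sum_{i\ne l}\int\rho\,\alpha_i\alpha_l . \tag{2}$$

*Proof.* Inserting $\phi(e)^2$ produces $-\partial_e^2F$, and
$$\frac{\partial_e^2F}{F}=\sum_i\frac{\partial_e^2G_i}{G_i}+\sum_{i\ne l}\frac{\partial_eG_i\,\partial_eG_l}{G_iG_l}.$$
On the line $J_0+sf$, the coefficient of $s^{-2}$ is $\sum_{i\ne l}\alpha_i(e)\alpha_l(e)$. Integrate against $\nu_\delta$. By Hölder's inequality, $R_{Q_\delta}\to R_Q$ uniformly on a small circle in $s$, so the Laurent coefficients converge. ∎

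In the situation of (T1) or (T2), we can choose $f\in\mathcal D_+$, supported in $K$, with all $\partial_fG_i[J_0]\ne0$. This is because such functions form a convex cone with dense span. The right side of (2) is then $-M(M-1)\int\rho\,\alpha_1^2$ or $-2\int\rho\,\alpha_1\alpha_2$, respectively. Both conditions therefore follow if, in these two situations,
$$[s^{-2}]\,R_Q[J_0+sf]=0 \tag{3}$$
for a family of profiles that separates the elements of $L^1(K)$.

### Example: The Critical Ising Field

We record two inequalities for zero-field Ising and lattice $\phi^4$ ferromagnets, which pass to their scaling limits. For real $f,g$,
$$Z[f]\le e^{\frac12\mathbb E\,\phi(|f|)^2},\qquad\big|F[f+g]-F[f]F[g]\big|\le4\,\mathbb E\big[\phi(|f|)\phi(|g|)\big]. \tag{4}$$
The first is Newman's Gaussian bound [15]. The second follows from the FKG inequality, since $\phi(|f|)\pm\cos\phi(f)$ and $\phi(|f|)\pm\sin\phi(f)$ are increasing functions.

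*Proof of Theorem 1(c).* The field [16] is translation invariant and has scaling dimension $1/8$. Write $x_{il}=|x_i-x_l|$. Up to normalization, its correlators [17] are $S_2=x_{12}^{-1/4}$ and
$$S_4^2=\frac{(x_{12}x_{34})^{-1/2}}{2}\Big(q+q^{-1}+\frac{x_{12}x_{34}}{\sqrt{x_{13}x_{14}x_{23}x_{24}}}\Big),\qquad q^2=\frac{x_{13}x_{24}}{x_{14}x_{23}}.$$
So (4) gives (A1) and the first part of (A2). The magnetization of a square has tails bounded by $e^{-cx^{16}}$ for large $x$ [18]. By Griffiths' inequality this gives $\log Z[tf]=O(|t|^{16/15})$.

Let $x_1,x_2\in\square$ and $x_3,x_4\in\square'$, where the two squares have side $\delta$ and are at distance $r\ge10\delta$. Then $q=1+O(\delta/r)$, and so
$$S_4=(x_{12}x_{34})^{-1/4}\big(1+O(\delta^2/r^2)\big).$$
Hence the covariance of $\phi(e_\square)^2$ and $\phi(e_{\square'})^2$ is $O(\delta^{7/2}\,\delta^2/r^2)$. For closer squares it is $O(\delta^{7/2})$, by scaling and Cauchy–Schwarz.

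Summing gives $\operatorname{Var}B_\delta=O(\delta^{3/2}\log(1/\delta))$. Thus $Q=0$ is a Wick square with profile $1_D$, and (3) holds. The general version of Proposition 4 applies. ∎

## 4 Local Actions: Oscillating Sources, Lee–Yang Zeros, and $\phi^4$ Theory

For a theory with a kinetic term the Wick square does not vanish, and (3) has to come from the action. There are two mechanisms:

- **Oscillating Sources.** With a polynomial interaction, $R_Q$ is a high-frequency limit of derivatives of $\log F$. These are additive over the factors of $F$.
- **Lee–Yang Zeros.** With a quartic interaction, the zeros remain real when the mass is changed in either direction.

### 4.1 Polynomial Actions

Let $\mathcal L=\prod_{i=1}^{\ell}(-\Delta+m_i^2)$, with $m_i>0$ and $2\ell\ge d$. The kernel $C$ of $\mathcal L^{-1}$ is smooth away from the origin and lies in $L^p$ for $1\le p<\infty$. Let $P$ be a real polynomial of even degree $n\ge4$ with positive leading coefficient. The formal action is
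$$\int\Big(\tfrac12\phi\,\mathcal L\phi\;+:\!P(\phi)\!:\Big),$$
with Wick ordering relative to $C$. The case $\ell=1$, $d\le2$ is $P(\phi)_d$. Larger $\ell$ gives higher-derivative regularizations.

A *regular state* of this action is a law on distributions with three properties.

**(P1)** On each ball it is absolutely continuous with respect to the Gaussian field of covariance $C$. In particular, Wick powers are defined.

**(P2)** For $1\le r<n$ and $g\in\mathcal D$ supported in $K$,
$$\mathbb E\exp\big(:\!\phi^r\!:(g)\big)\le\exp\big(c_K(1+\|g\|_p^p)\big),\qquad p=\frac n{n-r}.$$

**(P3)** For $J,g\in\mathcal D$, with $\Delta V(g)=\sum_{r\ge1}\frac1{r!}:\!P^{(r)}(\phi)\!:(g^r)$,
$$Z[J+\mathcal Lg]=e^{\frac12\langle g,\mathcal Lg\rangle+\langle J,g\rangle}\;\mathbb E\big[e^{\phi(J)-\Delta V(g)}\big]. \tag{5}$$

Every Gibbs (DLR) state satisfies (P1) and (P3). The latter is the Cameron–Martin formula for the shift $\phi\to\phi+g$. Property (P2) is the standard bound of the constructive theory; see [19, Chs. 11–12], and [20] for clustering states with general $P$. The proof uses only (A1) and (P1)–(P3).

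The case $r=1$ of (P2) implies (A2), since then $p<2$. By (P2) and analytic continuation, (5) extends to complex $g$ and all sources $J$, with bilinear pairings.

*Proof of Theorem 1(a).* We verify (3) in the general version.

**Step 1: $:\!\phi^2\!:(\rho)$ is a Wick square for smooth $\rho\ge0$.** Fix $\theta\in\mathcal D$ equal to one near $\overline K$. For a complex test function $e$ supported in $K$, put $g=\theta\,Ce$ and $w=e-\mathcal Lg$. Then (5) gives
$$e^{-\frac12\langle e,Ce\rangle}Z[e]=e^{-\frac12\langle w,Cw\rangle}\,\mathbb E\,e^{\phi(w)-\Delta V(g)} .$$
We have $\|g\|_p\le c_p\|e\|_1$ for all finite $p$. Also $\|w\|_2\le c\|e\|_1$, since $w$ involves $Ce$ only away from $\overline K$. By (P2) and Hölder's inequality, the right side is bounded for $\|e\|_1\le1$. Cauchy's estimates yield
$$\big|\mathbb E:\!\phi(e_1)\cdots\phi(e_m)\!:\big|\le c_m\prod_i\|e_i\|_1 .$$
By Wick's theorem, the mollified Wick squares have second moments at most $c(1+\|C\|_1+\|C\|_2^2)$. They converge in probability by (P1), and hence in $L^{3/2}$.

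**Step 2: oscillating sources produce this square.** Let $j=n-2\ge2$, and let $\chi\in\mathcal D_+$ be supported in $K$. Define
$$g_1=\dots=g_{j-1}=\chi\,e^{i\omega x_1},\qquad g_j=\chi\,e^{-i(j-1)\omega x_1}.$$
For non-empty $A\subset I=\{1,\dots,j\}$, put
$$g_A=\prod_{l\in A}g_l,\qquad V_A=\;:\!P^{(|A|)}(\phi)\!:(g_A).$$

If $A\ne I$, then $g_A$ oscillates with frequency at least $\omega$. The Gaussian second moment of $:\!\phi^r\!:(g_A)$ is $r!\,\langle\bar g_A,C^r*g_A\rangle$, which tends to zero as $\omega\to\infty$ by the Riemann–Lebesgue lemma. By (P1), $V_A\to0$ in probability. By (P2), it tends to zero in every $L^q$ with $q<\infty$.

For $A=I$ the phases cancel. With $\rho=\chi^j$ and $Q=\;:\!\phi^2\!:(\rho)$,
$$V_I=c_2Q+c_1\phi(\rho)+c_0,\qquad c_2\ne0 .$$

Let $\partial_A$ be the mixed derivative in the directions $-i\mathcal Lg_l$, $l\in A$. Insert $g=\sum_lt_lg_l$ into (5), take logarithms, and differentiate at $t=0$. Modulo the $t_l^2$, we have $\Delta V(g)=\sum_AV_A\prod_{l\in A}t_l$.

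So $\partial_A\log F$ is an affine function of $J$ plus a polynomial in the ratios $\mathbb E[V_{A_1}\cdots V_{A_m}e^{i\phi(J)}]/F[J]$. Every term of this polynomial contains a $V_{A'}$ with $A'\ne I$, except for the term $-R_{V_I}$ when $A=I$. The affine part has no poles, and we drop it. Then, as $\omega\to\infty$,
$$\partial_A\log F\to0\quad(A\ne I),\qquad\partial_I\log F\to-R_{V_I}, \tag{6}$$
uniformly on compact subsets of $L^2(K;\mathbb C)$ on which $F\ne0$.

**Step 3: there is no double pole.** In the situation of (T1) or (T2), the implicit function theorem gives, for $J$ near $J_0$ and small $s$,
$$F[J+sf]=U(J,s)\prod_{i=1}^M\big(s-\sigma_i(J)\big).$$
Here $U\ne0$, $\sigma_i(J_0)=0$ and $\nabla\sigma_i(J_0)=-\alpha_i$. Expand $\log(s-\sigma)=\log s-\sigma/s-\sigma^2/2s^2-\cdots$. This gives
$$[s^{-2}]\,\partial_I\log F[J_0+sf]=-\frac12\sum_i\sum_{\emptyset\ne A\subsetneq I}\partial_A\sigma_i(J_0)\;\partial_{I\setminus A}\sigma_i(J_0). \tag{7}$$
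We show that $\partial_A\sigma_i(J_0)\to0$ for every $A$ in this sum.

In the situation of (T1), all the $\sigma_i$ are equal. The residue of $\partial_A\log F[J_0+sf]$ at $s=0$ is $-M\partial_A\sigma_1(J_0)$, and it tends to zero by (6).

In the situation of (T2), choose $v\in L^2(K)$ with $\alpha_1(v)\ne\alpha_2(v)$. Then $\sigma_1\ne\sigma_2$ on a small circle $J=J_0+tv$, $|t|=r$. On this circle, $-\partial_A\sigma_i(J)$ is the residue of $\partial_A\log F[J+sf]$ at $s=\sigma_i(J)$. By (6) it tends to zero, uniformly in $t$. Cauchy's formula gives the same limit at $t=0$.

Thus (7) tends to zero, and (6) gives $[s^{-2}]R_{V_I}[J_0+sf]=0$. The insertion $c_1\phi(\rho)+c_0$ produces at most a simple pole. This proves (3) for the profiles $\chi^j$, which separate $L^1(K)$. ∎

### 4.2 $\phi^4$ Theory in Three Dimensions

Take the lattice of spacing $\varepsilon=2^{-k}$ on a torus of even integer side $L$, and write $\int$ for $\varepsilon^3\sum$. Let $C$ now be the kernel of $(-\Delta_\varepsilon+1)^{-1}$. The lattice field has action
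$$\int\Big(\tfrac12\phi(-\Delta_\varepsilon+1+a_\varepsilon)\phi+\tfrac\lambda4\phi^4\Big),\qquad a_\varepsilon=-3\lambda C(0)+6\lambda^2\!\int C^3+O(1).$$
Here $a_\varepsilon$ is the standard $L$-independent counterterm, and its bounded part contains the mass parameter. We extend $\phi$ to be constant on lattice cells. By the $\phi^4_3$ field we mean any limit point as $\varepsilon\to0$ and then $L\to\infty$.

Let $S(x)=\mathbb E[\phi(0)\phi(x)]$. The hypothesis of Theorem 1(b) is
$$\sup_{\varepsilon,L}\int S<\infty . \tag{8}$$
This defines the high-temperature phase. For every $\lambda$ it holds when the mass parameter is large enough [13, 21].

Let $B=\int_D\phi^2$, and let a tilde denote subtraction of the mean. The appendices prove the following.

**Lemma 6.** *Assume (8). There is $t_0>0$ such that $\mathbb E\,e^{t\widetilde B}$ is bounded for $|t|\le t_0$, uniformly in small $\varepsilon$ and large $L$. Moreover $\|\widetilde B-\widetilde B_\delta\|_{L^{3/2}}\to0$ as $\delta\to0$, uniformly in $\varepsilon\le\delta$ and large $L$.*

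*Proof of Theorem 1(b).* The first part of (A2) follows from (4) and (8). Hairer and Steele [22, Thm. 1.1] prove that for each $f\in\mathcal D$ there is $c>0$ with $\mathbb E\exp(c\,\phi(f)^4)$ bounded uniformly in large $L$. Their result allows any mass, and rescaling gives any $\lambda$. This implies the second part of (A2).

The limit is invariant under dyadic translations, hence under all translations. The function $a\mapsto\mathbb E[\phi(|f|)\phi(\tau_a|g|)]$ is non-negative and uniformly continuous, and it is integrable by (8). It therefore tends to zero, and (4) gives (A1).

Pass to a sequence of lattices along which $(\phi,\widetilde B)$ converges jointly in law to $(\phi,Q)$. By Lemma 6 and Fatou's lemma, $Q$ is a Wick square with profile $1_D$. For real $J_0$ and $f\in\mathcal D_+$, the function
$$\mathcal F(s,t)=\mathbb E\,e^{i\phi(J_0+sf)+tQ}$$
is holomorphic for $s\in\mathbb C$ and $|t|<t_0/2$. It is the locally uniform limit of its lattice versions.

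For real $t$ of either sign, the weight $e^{tB}$ only changes the mass at some lattice sites. The Simon–Griffiths theorem [23] says that the partition function of any such $\phi^4$ ferromagnet is non-zero when all external fields have positive real part. By symmetry and Hurwitz's theorem, $\mathcal F(\cdot,t)$ has only real zeros or vanishes identically. In particular $\phi$ is a Lee–Yang field.

Now take the situation of (T1) or (T2) at a real $J_0$. For small $t$, let $s_1,\dots,s_M$ be the zeros of $\mathcal F(\cdot,t)$ near $0$. The function
$$p_2(t)=\sum_is_i^2=\frac1{2\pi i}\oint s^2\,\frac{\partial_s\mathcal F}{\mathcal F}\,ds$$
is holomorphic and vanishes at $t=0$. It is non-negative for real $t$, because the zeros are real. Hence
$$0=p_2'(0)=\frac1{2\pi i}\oint s^2\,\partial_sR_Q[J_0+sf]\,ds=-2\,[s^{-2}]\,R_Q[J_0+sf].$$
This is (3), and the real version of Proposition 4 applies. ∎

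## 5 Conclusions

For the fields in Theorem 1, the questions left open in [1] have a definite answer. A network with an additive output and at least two random neurons can realize such a field only if its neurons are dependent. Changing the width, the activation functions or the law of the individual neurons does not help.

The hypothesis of independence cannot be weakened to vanishing correlation. If $\phi,\phi'$ are independent copies of an even field, then $(\phi+\phi')/2$ and $(\phi-\phi')/2$ are uncorrelated, identically distributed, and sum to $\phi$.

The theorems do not restrict networks whose neurons share random hidden layers, or networks that apply a nonlinearity after the final sum. Theories in a fixed finite volume are also outside their scope, since the proof separates two sources by a large distance. Primality of $\phi^4_3$ at and below its critical temperature remains open.

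## Appendix A: The Two-Point Function at High Momentum

We assume (8). Constants $c$ are independent of $\varepsilon$ and $L$. Write $\int_p=L^{-3}\sum_p$ for the sum over the Brillouin zone, and $\hat p^2\asymp|p|^2$ for the symbol of $-\Delta_\varepsilon$.

We use the standard bound $0\le C(x)\le ce^{-|x|/c}/(\varepsilon+|x|)$. It shows that $\|C\|_q$ for $q<3$, and $\int|x|^{1/4}C^3$, are bounded.

Gaussian domination [24] states that
$$\mathbb E\,e^{\phi(f)}\le e^{\frac12\langle f,(-\Delta_\varepsilon)^{-1}f\rangle}\qquad\text{if }\textstyle\int f=0. \tag{9}$$
So $\hat S(p)\le\hat p^{-2}$ for $p\ne0$. Together with (8) this gives $0\le\hat S\le c\,\hat C$, and hence $\|S\|_2\le c$. We will prove
$$\int_p|\hat S-\hat C|\le c,\qquad\int_{|p|>\Lambda}|\hat S-\hat C|\le c\Lambda^{-1/2}\quad(\Lambda\ge1). \tag{10}$$

Let $\Sigma=S\cdot(S^2*S^2)$, and let $U_4$ be the connected four-point function. The first two skeleton inequalities [13] give
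$$0\le U_4(x,x,x,0)+6\lambda\,(S^3*S)(x)\le54\lambda^2(\Sigma*S)(x).$$
Integration by parts gives $(-\Delta_\varepsilon+1+a_\varepsilon+3\lambda S(0))S(x)+\lambda U_4(x,x,x,0)=\delta_0(x)$. Combining the two,
$$(-\Delta_\varepsilon+1)(S-C)=-\big(O(1)+3\lambda(S-C)(0)\big)S+6\lambda^2\Big(S^3-\delta_0\!\int C^3\Big)*S-R,$$
where $0\le R\le54\lambda^3\,\Sigma*S$. By Parseval's identity and Young's inequality,
$$\|\Sigma\|_1=\int_p\hat S\,(\hat S*\hat S)^2\le c\int C\,(C^2*C^2)\le c\,\|C\|_2\|C\|_{8/3}^4\le c .$$
Therefore $\|R\|_2\le c$.

Put $E=\int_p|\hat S-\hat C|$. Then $\|S-C\|_\infty\le E$, and so $\|S^3-C^3\|_1\le cE$. Also $\int C^3\,|1-\cos(p\cdot x)|\le c|p|^{1/4}$. The Fourier transform of the equation for $S-C$ now gives
$$|\hat S-\hat C|\le c\,(1+E+|p|^{1/4})\,\hat C^2+\hat C\,|\hat R| .$$
Using Cauchy–Schwarz on the last term, the integral over $|p|>\Lambda$ is at most $c(1+E)\Lambda^{-1/2}$. The integral over $|p|\le\Lambda$ is at most $c\Lambda$, since $\hat S\le c\hat C$. Taking $\Lambda$ large and fixed gives $E\le c$, and (10) follows.

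## Appendix B: The Wick Square in Three Dimensions

*Proof of Lemma 6.* Let $\Pi$ be the orthogonal projection onto functions that are supported in $D$ and have mean zero on each dyadic cube of side $\delta$. Then
$$T:=B-B_\delta=\|\Pi\phi\|_2^2 .$$
Since $\Pi$ kills constants, $\Gamma=\Pi(-\Delta_\varepsilon)^{-1}\Pi$ is well defined.

For a Fourier multiplier $w$, we have
$$\operatorname{tr}(\Pi w\Pi)=\int_pw(p)\,\|\Pi e^{ip\cdot x}\|_2^2,\qquad\|\Pi e^{ip\cdot x}\|_2^2\le c\min(1,\delta^2|p|^2).$$
It follows that
$$\kappa^2:=\operatorname{tr}\Gamma^2\le c\int_{p\ne0}\hat p^{-4}\min(1,\delta^2|p|^2)\le c\delta .$$
Next use $0\le\hat p^{-2}-\hat C\le\hat p^{-4}$, and (10) with $\Lambda=\delta^{-1/2}$. This gives
$$|\operatorname{tr}\Gamma-\mathbb E\,T|\le c\int_{p\ne0}|\hat p^{-2}-\hat S|\min(1,\delta^2|p|^2)\le c\delta^{1/4}. \tag{11}$$

Apply (9) to $f=\sqrt t\,\Pi g$, and average over a standard Gaussian vector $g$. We obtain $\mathbb E\,e^{tT/2}\le\det(1-t\Gamma)^{-1/2}$. Since $\|\Gamma\|\le\kappa$, and $-\log(1-x)\le x+x^2$ on $[0,\frac12]$,
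$$\mathbb E\,e^{t(T-\operatorname{tr}\Gamma)/2}\le e^{t^2\kappa^2/2},\qquad0\le t\le\frac1{2\kappa}. \tag{12}$$
Taking $t=1/(2\kappa)$ gives $\mathbb E(T-\operatorname{tr}\Gamma)_+\le5\kappa$. With (11),
$$\mathbb E|\widetilde T|=2\,\mathbb E\,\widetilde T_+\le c\delta^{1/4}.$$

The Lebowitz inequality $U_4\le0$ [19], together with Bessel's inequality, bounds both $\operatorname{Var}B$ and $\operatorname{Var}B_\delta$ by $2|D|\,\|S\|_2^2$. So $\widetilde T$ is bounded in $L^2$. Interpolation between $L^1$ and $L^2$ gives the claimed convergence in $L^{3/2}$.

For the exponential moments with $t>0$, take $\delta$ equal to the side of $D$. Then $B=T+\phi(e_D)^2$. The bound for small $t$ follows from (11), (12), (4) and Cauchy–Schwarz.

For $t<0$, the weight $e^{tB}$ increases the mass in $D$. By Griffiths' inequality the weighted two-point function lies between $0$ and $S$. The Lebowitz inequality for the weighted measure then gives
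$$\frac{d^2}{dt^2}\log\mathbb E\,e^{t\widetilde B}\le2|D|\,\|S\|_2^2 .$$
The function $\log\mathbb E\,e^{t\widetilde B}$ and its first derivative vanish at $t=0$, so $\mathbb E\,e^{t\widetilde B}\le e^{ct^2}$. ∎
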